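\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hf}{\hat f}
\newcommand{\hT}{\hat T}
\newcommand{\hJ}{\hat J}
\newcommand{\Jopt}{J^*_{sys}}
\newcommand{\Jne}{\hat J_{sys}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}
\title{On Which Networks is Bargained Routing Good?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfish users who can sign a binding agreement need not stay at a Nash equilibrium, but each of them can veto an agreement that raises its cost. Blocq and Orda studied such bargaining on parallel links and left other topologies open. We determine how the topology limits bargaining among $N$ users who split their traffic between a common source and destination. Latencies are increasing, convex and common to all users. Lotteries are allowed, and side payments are not.

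For $N\ge3$, a network always admits a socially optimal agreement if and only if it is a chain of parallel paths. For $N=2$, it does so if and only if it is series-parallel. On every series-parallel network that is not a chain, the worst-case \emph{Price of Selfishness (PoS)} is exactly $N-1$, for the Nash Bargaining Scheme and for every other individually rational, Pareto optimal scheme. Over all networks, the worst case for two users with demand ratio $\kappa\ge4$ lies between $\sqrt\kappa/2$ and $\sqrt\kappa/2+1$. For three users it is unbounded, even for one fixed vector of demands.

We then show that Nash bargaining with powers equal to the equilibrium costs is always within a factor $2$ of the best agreement. Its PoS is at most $2$ on chains, and at most $2$ on series-parallel networks with latencies $a_l+b_lx^d$ of a common exponent. On every network it is at most $d+1$ for polynomial latencies of degree at most $d$ with nonnegative coefficients, and no scheme improves on this order of growth.
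\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
The Price of Anarchy (PoA)~\cite{KP} compares a Nash equilibrium with a socially optimal routing. When the users are a few large organizations, one may hope that they will remove this loss themselves by negotiating. If they can pay each other, they can adopt the optimum and divide the savings. If they cannot, a user who is hurt by the optimum has to be compensated with better routes. Whether such routes exist is a question about the network.

Blocq and Orda~\cite{BO} posed this bargaining problem for routing games. They took the Nash equilibrium as the disagreement point and defined the \emph{Price of Selfishness (PoS)} as the ratio of the social cost of the Nash Bargaining Scheme (NBS)~\cite{Nash} to the optimum. They worked on parallel links whose latency is a common function of the residual capacity. There they proved that the optimal flow can always be divided so that no user loses, and that the PoS of two users is $1$. They named other topologies and unequal bargaining powers as directions for further work.

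We take up both. In order to separate the faults of a particular scheme from the limits of bargaining itself, we also study the cheapest outcome that no user vetoes. We call its ratio to the optimum the \emph{Price of Consent (PoC)}. A lower bound on the PoC applies to every voluntary procedure with this disagreement point.

\subsection{Previous Work}
The routing game is that of Orda, Rom and Shimkin~\cite{ORS}. Harks~\cite{Harks} proved that its PoA is at most $N$ on parallel links, and that it is unbounded for two users in general networks. For polynomials of degree $d$, the PoA of splittable congestion games is $\bigl((1+\sqrt{d+1})/2\bigr)^{d+1}$~\cite{RS}. On series-parallel networks with common terminals it is at most the nonatomic PoA~\cite{BFH}, which is of order $d/\log d$~\cite{R03}. Lower bounds on the PoA do not carry over to bargaining, since all users may be glad to leave a bad equilibrium.

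The closest work is~\cite{BO}. A companion paper~\cite{BO2} studies coalitions that expect the worst from outsiders, and finds that the proportional division of the optimum is stable on parallel links. With the equilibrium as the disagreement point, small users may veto that division. For nonatomic traffic, flows that Pareto dominate the equilibrium were studied in~\cite{HA,Mil}, and the networks free of Braess's paradox were characterized in~\cite{Mil,CDH}. Our question is trivial in that setting: with one source and destination all users have the same equilibrium latency, so the proportional division of the optimum hurts no one in expectation. Chains of parallel paths have appeared in the study of flows over time~\cite{MLS,CDW}.

We build on several known ideas. Lemma~\ref{lem:reply} extends the link-filling deviations of~\cite{BO} to series-parallel networks. Theorem~\ref{thm:twoupper} uses the variational method of~\cite{CCS,RS}, with an additional deviation in which one user imitates the other. The networks of Section~\ref{sec:general} are modeled on Roughgarden's generalized Braess graphs~\cite{R06}. Section~\ref{sec:cope} uses asymmetric Nash solutions~\cite{Kalai}, their first-order condition as in~\cite{BFT}, the comparison of latency with marginal cost as in~\cite{RT}, and the nesting property of~\cite{BFHH}.

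\subsection{Our Contribution}
All results concern users with a common source and destination and with common latencies that are strictly increasing, convex and continuously differentiable. Different links may have unrelated latencies, and our lower bounds use this freedom.

\begin{itemize}
\item \emph{Where bargaining can reach the optimum.} For $N\ge3$, the PoC of a network is always $1$ if and only if the network is a chain of parallel paths. For $N=2$, this holds if and only if the network is series-parallel (Corollary~\ref{cor:char}). The two results of~\cite{BO} quoted above thus need no assumption on residual capacities, and we identify exactly the topologies to which each extends.
\item \emph{The exact price on all other series-parallel networks.} On each series-parallel network that is not a chain, the worst-case PoC and the worst-case PoS of every Pareto optimal scheme equal $N-1$ (Theorems~\ref{thm:spupper} and~\ref{thm:splower}). The PoA there is at most $N$.
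\item \emph{General networks.} For two users with demand ratio $\kappa\ge4$, the worst-case PoC, PoS and PoA all lie in $[\sqrt\kappa/2,\ \sqrt\kappa/2+1]$. For every $N\ge3$ they are unbounded for the demands $(31,1,\dots,1)$ (Theorems~\ref{thm:twoupper} and~\ref{thm:ladder}).
\item \emph{A scheme with guarantees independent of $N$.} Nash bargaining with powers equal to the equilibrium costs has $PoS\le2\,PoC$ in every instance. Its PoS is at most $2$ on series-parallel networks with latencies $a_l+b_lx^d$ of a common exponent. It is at most $d+1$ on all networks for polynomials of degree at most $d$ with nonnegative coefficients, and this order is optimal (Theorems~\ref{thm:weighted}--\ref{thm:polylower}).
\end{itemize}

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:sp} and~\ref{sec:general} treat series-parallel and general networks. Section~\ref{sec:cope} analyzes the weighted scheme, and Section~\ref{sec:conc} concludes.

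\section{Model and Game Theoretic Formulations}\label{sec:model}

\subsection{Model}
A \emph{network} is a finite directed multigraph with a source $s$ and a destination $t$, in which every link lies on an $s$--$t$ path. Paths are simple. Let $U$ be the convex hull of the link incidence vectors of the $s$--$t$ paths. There are $N\ge2$ users. User $i$ has demand $r^i>0$ and chooses a flow $f^i\in r^iU$. A choice for every user is a \emph{profile}. Put $R=\sum_ir^i$ and $f_l=\sum_if^i_l$.

Each link $l$ has a latency $T_l:[0,\infty)\to[0,\infty)$ that is strictly increasing, convex and continuously differentiable. In particular, $T'_l(x)>0$ for $x>0$. The cost of user $i$ and the social cost are
\[
J^i=\sum_lf^i_lT_l(f_l),\qquad J_{sys}=\sum_iJ^i=\sum_lC_l(f_l),\qquad\text{where }C_l(x)=xT_l(x).
\]
These are Assumptions H1--H4 of~\cite{BO}. We do not impose their residual capacity assumption H5.

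Since $C_l$ is strictly convex, the optimal link flow $f^*$ is unique. Let $\Jopt>0$ be its cost, and let $T_l^*=T_l(f^*_l)$. Any nonnegative $s$--$t$ flow of value $R$ yields a profile of no greater social cost, by deleting cycles and dividing the rest among the users. Rescaling the argument of the latencies, we may assume $R=1$ when convenient. We write $\ip{a}{b}=\sum_la_lb_l$, and other products of link vectors are taken link by link.

\subsection{Game Theoretic Formulation}
A \emph{Nash Equilibrium Point (NEP)} is a profile $(\hf^i)$ in which no user can lower its cost alone. One always exists~\cite{Rosen}. Let $\hJ^i$ and $\Jne$ denote its costs, and put
\[
\hT_l=T_l(\hf_l),\qquad \hT'_l=T'_l(\hf_l),\qquad p^i=\hf^i/r^i .
\]
The \emph{marginal cost} of link $l$ for user $i$ is $\mu^i_l=\hT_l+\hf^i_l\hT'_l$. As $J^i$ is convex in $f^i$, a profile is an NEP if and only if
\begin{equation}\label{eq:vi}
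\ip{\mu^i}{p-p^i}\ge0\qquad\text{for every user $i$ and every }p\in U.
\end{equation}
That is, each user routes only on paths of least marginal cost. Equivalently, each user has a node potential $\pi^i$ with
\begin{equation}\label{eq:pot}
\mu^i_l\ge\Delta\pi^i_l\ \text{ for all $l$},\qquad\text{with equality if }\hf^i_l>0,
\end{equation}
where $\Delta\pi_l$ is the potential of the head of $l$ minus that of its tail. For necessity, take the $\mu^i$-distances from $s$.

An \emph{instance} is a game together with one of its NEPs, which serves as the disagreement point. Our upper bounds therefore hold for every NEP, and our lower bounds for the worst one, as in the definition of the PoS in~\cite{BO}.

The users may agree on a lottery over profiles. The set $\cG$ of attainable cost vectors is thus the convex hull of the vectors $(J^1,\dots,J^N)$ of all profiles. It is compact.

\begin{definition}
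An \emph{agreement} is a vector $g\in\cG$ with $g^i\le\hJ^i$ for all $i$. It is \emph{efficient} if it is Pareto optimal in $\cG$. A \emph{bargaining scheme} selects an efficient agreement in every instance.
\end{definition}

The NBS is a bargaining scheme, by its axioms of individual rationality and Pareto optimality. We use no other property of it.

\subsection{Prices of Anarchy, Selfishness and Consent}
\begin{definition}
For an instance in which a given scheme selects $\tilde g$,
\[
PoA=\frac{\Jne}{\Jopt},\qquad PoS=\frac{\sum_i\tilde g^i}{\Jopt},\qquad PoC=\min_{\text{agreements }g}\frac{\sum_ig^i}{\Jopt}.
\]
\end{definition}

For every scheme, $1\le PoC\le PoS\le PoA$. A cheapest agreement is efficient, so the PoC is the PoS of the best possible scheme.

\subsection{Topologies}
A network is \emph{series-parallel} if it is a single link, or a series or parallel composition of two series-parallel networks. A \emph{bundle} is a union of one or more internally disjoint paths with the same ends. A \emph{chain of parallel paths}, or \emph{chain}, is a series composition of one or more bundles. We need one fact from graph theory.

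\begin{theorem}[\cite{CDH}; see also Lemma 1 of~\cite{CDW}]\label{thm:wheat}
A network that is not series-parallel contains a \emph{Wheatstone subnetwork}. This consists of an $s$--$t$ path through distinct nodes $s',u,v,t'$ in this order, an $s'$--$v$ path and a $u$--$t'$ path. The last two, the \emph{bypasses}, are disjoint and meet the first path only at their ends.
\end{theorem}

\section{Series-Parallel Networks}\label{sec:sp}

\subsection{Chains of Parallel Paths}
On parallel links, the optimum improves the whole distribution of latencies, in the following sense of majorization.

\begin{lemma}\label{lem:major}
On parallel links, for every real $z$,
\begin{equation}\label{eq:major}
\sum_lf^*_l\,(z-T^*_l)^+\ \ge\ \sum_l\hf_l\,(z-\hT_l)^+ .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\lambda^i=\min_l\mu^i_l$ and $\Lambda=\max_i\lambda^i$. By (\ref{eq:vi}), $\hf^i_l\hT'_l=(\lambda^i-\hT_l)^+$. Hence links with $\hT_l>\Lambda$ are unused at the NEP, and
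\[
C'_l(\hf_l)=\phi(\hT_l),\qquad\text{where }\phi(z)=z+\sum_i(\lambda^i-z)^+ .
\]
The function $\phi$ is nonincreasing on $(-\infty,\Lambda]$, and $\phi\ge\Lambda$ everywhere. Optimality gives a number $\lambda^*$ with $C'_l(f^*_l)\ge\lambda^*$ for all $l$, with equality if $f^*_l>0$. Some link has $f_l^*>0$ and $f^*_l\ge\hf_l$, so $\lambda^*\ge\Lambda$.

\emph{Case 1: $z<\Lambda$ and $\phi(z)\ge\lambda^*$.} A link with $\hT_l<z$ has $C'_l(\hf_l)\ge\lambda^*$, and so $f^*_l\le\hf_l$. On $[f^*_l,\hf_l]$ we have $C'_l\ge\lambda^*>z$, so $zx-C_l(x)$ decreases there. Thus (\ref{eq:major}) holds term by term.

\emph{Case 2: $z\ge\Lambda$ or $\phi(z)<\lambda^*$.} A link with $\hT_l>z$ is either unused at the NEP or satisfies $z<\hT_l\le\Lambda$. In the latter event $C'_l(\hf_l)\le\phi(z)<\lambda^*$. Either way $f^*_l\ge\hf_l$. Therefore $f^*_l(T^*_l-z)^+\ge\hf_l(\hT_l-z)^+$ on every link. Now (\ref{eq:major}) follows from the identity $(z-T)^+=z-T+(T-z)^+$ and from $\Jopt\le\Jne$.
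\end{IEEEproof}

\begin{theorem}\label{thm:chain}
Every instance on a chain has a socially optimal profile in which no user pays more than at the NEP. In particular, $PoC=1$.
\end{theorem}
\begin{IEEEproof}
The game on a chain is a sum of independent games on its bundles, and each path of a bundle acts as one link. So it suffices to treat parallel links.

The cost vectors of the profiles with link flow $f^*$ form a polytope $Y$. Suppose that no $y\in Y$ satisfies $y\le\hJ$. By separation, there are weights $w^i\ge0$ with $\sum_iw^iy^i>\sum_iw^i\hJ^i$ for all $y\in Y$. Number the users so that $w^1\ge\dots\ge w^N$. Hand out the flow $f^*$ in order of increasing $T^*_l$, first to user $1$, then to user $2$, and so on. Let $y\in Y$ be the resulting cost vector.

Fix $j$. Let $\rho=r^1+\dots+r^j$, and let $z$ be the latency of the last link given to user $j$. By Lemma~\ref{lem:major},
\[
\sum_{i\le j}y^i=z\rho-\sum_lf^*_l(z-T^*_l)^+\le z\rho-\sum_l\hf_l(z-\hT_l)^+\le z\rho-\sum_{i\le j}\sum_l\hf^i_l(z-\hT_l)=\sum_{i\le j}\hJ^i .
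\]
Multiply by $w^j-w^{j+1}\ge0$, where $w^{N+1}=0$, and sum over $j$. This gives $\sum_iw^iy^i\le\sum_iw^i\hJ^i$, a contradiction.
\end{IEEEproof}

\subsection{An Upper Bound for Every Scheme}
We start from a standard property of series-parallel networks. Write $|a|$ for the value of a flow $a$.

\begin{lemma}\label{lem:spflow}
Let $a,b$ be $s$--$t$ flows in a series-parallel network, with $|a|>|b|$. There is an $s$--$t$ flow $h$ of value $|a|-|b|$ with $h_l\le(a_l-b_l)^+$ on every link. In particular, some $s$--$t$ path has $a_l>b_l$ on all its links.
\end{lemma}
\begin{IEEEproof}
We use induction, the case of one link being clear. In a series composition, concatenate the flows of the two parts. In a parallel composition, if $a$ has the larger value in both parts, add their flows. Otherwise the excess of $a$ in one part is at least $|a|-|b|$, and we scale down the flow of that part.
\end{IEEEproof}

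\begin{lemma}\label{lem:reply}
On a series-parallel network, for each user $k$ there is a socially optimal profile whose cost vector $y$ has $y^k\ge\hJ^k$. In particular, $\hJ^k\le\Jopt$ and $PoA\le N$.
\end{lemma}
\begin{IEEEproof}
Apply Lemma~\ref{lem:spflow} to $a=f^*$ and $b=\hf-\hf^k$. The flow $h$ is a strategy of user $k$, and $b_l+h_l\le f^*_l$ wherever $h_l>0$. Since $k$ does not gain by deviating to it,
\[
\hJ^k\le\sum_lh_lT_l(b_l+h_l)\le\sum_lh_lT^*_l .
\]
Give $h$ to user $k$, and divide the acyclic flow $f^*-h$ among the others.
\end{IEEEproof}

\begin{theorem}\label{thm:spupper}
On a series-parallel network, every bargaining scheme has $PoS\le N-1$.
\end{theorem}
\begin{IEEEproof}
An efficient agreement $g$ minimizes $\sum_iw^ig^i$ over the convex set $\cG$, for some nonzero $w\ge0$. Let $j$ have the largest weight, let $k\ne j$, and take $y$ from Lemma~\ref{lem:reply}. Since $y^k\ge g^k$ and $w^k\le w^j$,
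\[
w^jg^j+w^kg^k\le\sum_iw^ig^i\le\sum_iw^iy^i\le w^j(\Jopt-y^k)+w^ky^k\le w^j(\Jopt-g^k)+w^kg^k .
\]
Hence $g^j+g^k\le\Jopt$. Each of the other $N-2$ users has $g^i\le\hJ^i\le\Jopt$.
\end{IEEEproof}

\subsection{A Matching Lower Bound}
A user whose equilibrium cost is almost zero can block almost any change that touches its routes. It is easiest to describe such instances through a limit in which that cost is exactly zero. The next lemma returns from the limit to admissible latencies, and it accounts for lotteries.

\begin{lemma}\label{lem:veto}
Fix a network, demands, a profile $(\hf^i)$, a set $Z$ of users and \emph{floors} $\theta_l\ge0$. Suppose that for all small $\eta>0$ there are numbers $\tau_l(\eta)>\theta_l$ and $\sigma_l(\eta)>0$ such that (\ref{eq:vi}) holds with $\mu^i_l=\tau_l(\eta)+\hf^i_l\sigma_l(\eta)$. Suppose that they converge to $\tau_l$ and $\sigma_l$ as $\eta\to0$, and define the \emph{limit latencies}
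\[
T^0_l(x)=\max\{\theta_l,\ \tau_l+\sigma_l(x-\hf_l)\}.
\]
Assume that under these latencies, for some $A,B>0$:
\begin{itemize}
\item[V1] the users in $Z$ pay nothing at $(\hf^i)$;
\item[V2] every profile in which they pay nothing has social cost at least $A$;
\item[V3] some profile has social cost at most $B$.
\end{itemize}
Then for every $\rho<A/B$, some instance with this network and these demands has $PoC>\rho$.
\end{lemma}
\begin{IEEEproof}
For a link $l$, put $\ell(x)=\tau_l(\eta)-\theta_l+\sigma_l(\eta)(x-\hf_l)$ and $\zeta=\min\{\eta,\tau_l(\eta)-\theta_l\}$. Define
\[
T^\eta_l(x)=\theta_l+\begin{cases}\ell(x)&\text{if }\ell(x)\ge\zeta,\\ \zeta\exp(\ell(x)/\zeta-1)&\text{otherwise.}\end{cases}
\]
This latency is admissible, and it has value $\tau_l(\eta)$ and derivative $\sigma_l(\eta)$ at $\hf_l$. So $(\hf^i)$ is an NEP. Also, $T^\eta_l\to T^0_l$ uniformly on $[0,R]$.

Fix $A'\in(0,A)$, and let $J^Z=\sum_{i\in Z}J^i$. Under the limit latencies, V2 shows that $J^Z$ is positive on the compact set of profiles with $J_{sys}\le A'$. Hence there is a constant $K\ge0$ such that $J_{sys}+KJ^Z\ge A'$ for all profiles. Under $T^\eta$ this inequality holds up to a uniform error $o(1)$, and by linearity it extends to $\cG$. In an agreement, the users in $Z$ pay $o(1)$ by V1. So every agreement costs at least $A'-o(1)$, while $\Jopt\le B+o(1)$ by V3.
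\end{IEEEproof}

\begin{lemma}\label{lem:three}
A network that is not a chain contains a subnetwork $H$ with exactly three $s$--$t$ paths $P_1,P_2,P_3$, and links $e_0,\dots,e_3$, as follows. The link $e_0$ lies on $P_1$ and $P_2$ but not on $P_3$, and for $j=1,2,3$ the link $e_j$ lies only on $P_j$.
\end{lemma}
\begin{IEEEproof}
If the network is not series-parallel, let $H$ be a Wheatstone subnetwork. Let $P_3$ be the path that uses the $s'$--$v$ bypass, and take $e_0$ between $s'$ and $u$.

Otherwise, split the network in series as far as possible. Some piece is not a bundle. Split that piece in parallel as far as possible. It has at least two branches, and one of them is not a path. This branch is a series composition of two networks, one of which contains a parallel composition. Let $P_1,P_2$ pass through the two sides of that composition and agree elsewhere, and let $e_0$ be one of their links in the other of the two networks. Let $P_3$ use another branch of the piece and agree with $P_1$ outside the piece.
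\end{IEEEproof}

\begin{theorem}\label{thm:splower}
On every network that is not a chain, the supremum of the PoC over instances with $N$ users is at least $N-1$. If the network is also series-parallel, the suprema of the PoC and of the PoS of every bargaining scheme equal $N-1$.
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:spupper}, only the first claim needs proof. Take $H$ from Lemma~\ref{lem:three}. Let $k=N-1$, $0<\delta<1$ and $\lambda=1+1/(k\delta)$. Each of the users $1,\dots,k$ sends $1$ on $P_1$ and $1/k$ on $P_3$. User $N$ sends $1/(2\lambda)$ on $P_1$, and $Z=\{N\}$. The limit data are
\[
\begin{array}{c|cccccc}
 &e_0&e_1&e_2&e_3&\text{rest of }H&\text{outside }H\\\hline
\tau_l&0&0&\lambda&1&0&2+1/\delta\\
\sigma_l&1&\lambda-1&0&1/\delta&0&0\\
\theta_l&0&0&0&\delta&0&0
\end{array}
\]
For users $1,\dots,k$, both $P_1$ and $P_3$ have marginal cost $\lambda$, and every other path costs strictly more. For user $N$, the marginal cost of $P_1$ is $1/2$, and that of every other path is at least $1$. To obtain the data for $\eta>0$, add $\eta$ to every $\tau_l$ and $\sigma_l$, and then change $\tau_{e_3}$ by $O(\eta)$ to restore the tie between $P_1$ and $P_3$. One correction serves all $k$ users, as their flows are identical. The strict inequalities persist for small $\eta$.

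V1 is clear. For V2, if user $N$ pays nothing, it uses only $P_1$, and $f_{e_0}\le\hf_{e_0}=R-1$. So at least one unit of flow avoids $e_0$, and it uses $e_3$ or leaves $H$. By convexity, the cost of $e_3$ at flow $x$ is at least $1+(1+1/\delta)(x-1)$. The social cost is therefore at least
\[
1+(1+1/\delta)(x-1)+(2+1/\delta)(1-x)^+\ge1 .
\]
For V3, move $\delta$ units from $P_3$ to $P_2$. Then $e_3$ costs at most $\delta$, $e_2$ costs $\delta+1/k$, $e_0$ costs at most $(k+2)\delta$, and all other links cost nothing. Apply Lemma~\ref{lem:veto} with $A=1$ and $B=1/k+(k+4)\delta$, and let $\delta\to0$.
\end{IEEEproof}

\subsection{The Characterization}
\begin{corollary}\label{cor:char}
Fix a network and a number $N$ of users.
\begin{enumerate}
\item If $N\ge3$, every instance has a socially optimal agreement if and only if the network is a chain.
\item If $N=2$, every instance has a socially optimal agreement if and only if the network is series-parallel. In that case every bargaining scheme has $PoS=1$.
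\end{enumerate}
\end{corollary}
\begin{IEEEproof}
By Theorems~\ref{thm:chain}--\ref{thm:splower}, it remains to find a two-user instance with $PoC>1$ on a network that is not series-parallel. Take a Wheatstone subnetwork. Give total latency $x$ to each of the segments $s'$--$u$ and $v$--$t'$, total latency $x/8$ to the segment $u$--$v$, and total latency $4+x/8$ to each bypass, dividing evenly among their links. Links outside the subnetwork get latency $M+x$, with $M$ so large that they are never attractive. Links before $s'$ and after $t'$ get latency $x$. They add the same amount to all three paths, and we ignore them.

User $1$ sends $2$ on each of the two outer paths, and user $2$ sends $1$ on the middle path $s',u,v,t'$. The marginal costs of user $1$ are $9.5$ on the outer paths and $10.125$ on the middle one. Those of user $2$ are $8.25$ on all three. So this is an NEP, in which user $2$ pays $6.125$.

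The optimum sends $2.5$ on each outer path, since the marginal social costs are then $9.625$ on these paths and $10$ on the middle one. User $2$ pays $6.8125$ in every optimal profile. Hence no lottery over optimal profiles is an agreement.
\end{IEEEproof}

\section{General Networks}\label{sec:general}

\subsection{An Upper Bound for Two Users}
\begin{theorem}\label{thm:twoupper}
On every network, two users with demand ratio $\kappa=r^1/r^2\ge1$ have
\[
PoA\le1+\max\{1,\sqrt\kappa/2\}.
\]
\end{theorem}
\begin{IEEEproof}
Let $R=1$, $a=r^1$, $b=r^2$ and $\alpha=\max\{1,\sqrt\kappa/2\}$. We use (\ref{eq:vi}) three times: for user $1$ with $p=f^*$ and weight $\alpha$, for user $2$ with $p=f^*$ and weight $1$, and for user $2$ with $p=p^1$ and weight $(\alpha-1)a$. Adding $\Jne=\ip{\hT}{\hf}$ to the weighted sum gives
\[
\Jne\le\sum_l\bigl(K_l\hT_l+Q_l\hT'_l\bigr).
\]
Dropping the link index, and writing $u=f^*-\hf$ and $D=p^1-p^2$, we have $f^*-p^1=u-bD$ and $f^*-p^2=u+aD$, so that
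\[
K=(\alpha+1)f^*-\alpha(bp^1+ap^2),\qquad Q=u(\alpha\hf^1+\hf^2)-\alpha abD^2 .
\]
It suffices to prove $K\hT+Q\hT'\le(\alpha+1)f^*T^*$ on each link. Note that $K\le(\alpha+1)f^*$, and that $\hT+u\hT'\le T^*$ by convexity.

If $u\ge0$, then $Q\le(\alpha+1)f^*u$, and the claim follows. If $u<0$ and $K\le0$, the left side is nonpositive. Finally, let $u<0$ and $K>0$. Then $K\hT+Q\hT'\le KT^*+(Q-uK)\hT'$, and
\[
Q-uK=(\alpha-1)a\,u\,p^2-\bigl[(\alpha+1)u^2+(a-\alpha b)uD+\alpha abD^2\bigr].
\]
The first term is nonpositive. Since $\alpha\le\kappa\le4\alpha^2$, we have $(a-\alpha b)^2\le a^2\le4\alpha^2ab$. So the quadratic form in brackets is nonnegative, and $Q-uK\le0$.
\end{IEEEproof}

\subsection{Lower Bounds for Every Scheme}
In the worst case, bargaining improves on Theorem~\ref{thm:twoupper} by at most an additive $1$. With a third user there is no bound in terms of the demands.

\begin{theorem}\label{thm:ladder}
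\begin{enumerate}
\item For every $\kappa>1$, there is a two-user instance with demand ratio $\kappa$ and $PoC>\sqrt\kappa/2$. Its network is acyclic, and its paths have at most three links.
\item For every $N\ge3$, the PoC is unbounded over all instances with demands $(31,1,\dots,1)$. The networks used grow in size and contain directed cycles.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We use two variants of one construction, numbered like the two claims. User $1$ is \emph{large}. The other $k=N-1$ users are \emph{small} and form the set $Z$ of Lemma~\ref{lem:veto}. The construction has parameters $m\ge1$, $\epsilon\in(0,1)$ and a large integer $n$. Put $L=n+m+1$, and set
\begin{align*}
\text{Variant 1:}\quad&k=1,\quad m=\lceil\sqrt\kappa\,\rceil-1,\quad\epsilon=L/(n\kappa);\\
\text{Variant 2:}\quad&k\ge2,\quad m=2,\quad\epsilon=L/(31n-3k),\quad\gamma=3k\epsilon.
\end{align*}
For large $n$, we have $m\epsilon<1$ in Variant 1 and $\epsilon\le1/30$ in Variant 2.

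\emph{The network.} The nodes are $s$, $t$, the nodes $v_y$ for $m<y\le n+m$, and the nodes $w_y$ for $1\le y\le n$. There are four kinds of links:
\begin{itemize}
\item \emph{access links} $s\to v_y$ and $w_y\to t$, for all these nodes;
\item \emph{shortcuts} $v_{y+m}\to w_y$, for $1\le y\le n$;
\item \emph{main links} $e_y:v_{y-1}\to w_y$, for $1\le y\le L$, where the tail is $s$ if $y\le m+1$ and the head is $t$ if $y>n$;
\item \emph{rungs}, for $m<y\le n$, directed $v_y\to w_y$ in Variant 1 and $w_y\to v_y$ in Variant 2.
\end{itemize}
Place $s$ at position $0$, $t$ at position $L$, and $v_y,w_y$ at position $y$. The \emph{span} of a link is the position of its head minus that of its tail. Main links have spans between $1$ and $m+1$.

\emph{The profile.} Each small user sends $\epsilon$ along each of the $n$ paths $s,v_{y+m},w_y,t$. The large user sends $1$ along each of the $L$ paths formed by a main link and access links. In Variant 2 it also sends $\gamma$ along the path
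\[
s,\ w_{m+1},\ v_{m+1},\ w_{m+2},\ v_{m+2},\ \dots,\ w_n,\ v_n,\ t .
\]
Every access link thus carries $1$ from the large user and $\epsilon$ from each small user. The ratio of the large demand to a small one is $\kappa$ in Variant 1 and $31$ in Variant 2.

\emph{The equilibrium conditions.} We use a potential $\pi^1$ for the large user and a potential $\pi^2$ for every small user. Let $\varphi_1=1$ and $\varphi_2=\epsilon$. Let $h_2=m\epsilon+\eta(1+\epsilon)$. Let $h_1=m\epsilon$ in Variant 1 and $h_1=-\eta(1+\gamma)$ in Variant 2. For $j=1,2$, put
\[
\pi^j(s)=0,\quad\pi^j(v_y)=\varphi_jy+\eta,\quad\pi^j(w_y)=\varphi_jy+\eta+h_j,\quad\pi^j(t)=\varphi_jL+2\eta+h_j .
\]
The data of Lemma~\ref{lem:veto} are
\[
\begin{array}{c|ccccc}
 &\text{access}&\text{shortcut}&\text{main}&\text{rung, Variant 1}&\text{rung, Variant 2}\\\hline
\tau_l(\eta)&\eta&\eta&\Delta\pi^2_l&h_2&\eta\\
\sigma_l(\eta)&\text{span of }l&\eta&(\Delta\pi^1_l-\Delta\pi^2_l)/\hf_l&\eta&\eta\\
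\theta_l&0&0&\epsilon/L&0&0
\end{array}
\]
We check (\ref{eq:pot}). On access links and main links, equality holds for all users. On a shortcut, equality holds for the small users, and $\Delta\pi^1_l=h_1-m<0$. A rung of Variant 1 is unused, and its marginal cost is $h_2\ge h_1$. On a rung of Variant 2, equality holds for the large user, and $\Delta\pi^2_l=-h_2<0$.

From now on, let $\eta=0$. A main link of span $q$ has $\tau_l=(q+m)\epsilon$, so
\begin{equation}\label{eq:tau}
(m+1)\epsilon\le\tau_l\le(2m+1)\epsilon .
\end{equation}
Also, $\hf_l\sigma_l$ equals $(1-\epsilon)q$ in Variant 1 and $q-(q+2)\epsilon$ in Variant 2. Both are positive, so the sign conditions of Lemma~\ref{lem:veto} hold for small $\eta$. V1 is clear.

\emph{Condition V2.} We claim that $\mu^1_l$ is a subgradient of the convex function $xT^0_l(x)$ at $\hf_l$. On an access link this reads $\sigma_lx(x-\hf_l)^+\ge\sigma_l(x-\hf_l)$, which holds since $\hf_l\ge1$. On any other link, $\sigma_l=0$ or $\hf_l=\hf^1_l$, so $\mu^1_l$ is the derivative.

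Moreover, $\mu^1_l-\Delta\pi^1_l$ equals $m-h_1>0$ on shortcuts and vanishes on all other links. So the social cost of any profile with link flow $f$ exceeds that of $(\hf^i)$ by at least
\begin{equation}\label{eq:rigid}
\ip{\mu^1}{f-\hf}=(m-h_1)\sum_{\text{shortcuts }l}(f_l-\hf_l).
\end{equation}
Every $s$--$t$ path leaves the set consisting of $s$ and the nodes $v_y$. Among the links that leave this set, only the shortcuts can have latency zero. If the small users pay nothing, the shortcuts therefore carry at least $kn\epsilon$ in total, and (\ref{eq:rigid}) is nonnegative. By (\ref{eq:tau}), V2 holds with
\[
A=L(m+1)\epsilon .
\]

\emph{Condition V3.} For each $y$ with $m<y\le n-m$, change $\hf$ as follows. Remove $k\epsilon$ from the shortcut $v_{y+m}\to w_y$ and from each of $e_{y+1},\dots,e_{y+m}$. On each rung at positions $y,\dots,y+m$, add $k\epsilon$ in Variant 1 and remove $k\epsilon$ in Variant 2. Each change preserves flow conservation. The result is nonnegative, since $m\epsilon<1$ in Variant 1 and $\gamma=(m+1)k\epsilon$ in Variant 2.

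Access links and shortcuts still cost nothing. Call $e_y$ \emph{central} if $2m+1\le y\le n-m+1$. A central link has span $1$ and loses $mk\epsilon$ units of flow. There are $4m$ other main links, and none of them gains flow.

In Variant 1, a central link now has flow $1-m\epsilon$ and latency
\[
(m+1)\epsilon-(1-\epsilon)m\epsilon=\epsilon(1+m\epsilon),
\]
so it costs at most $\epsilon$. A rung has flow at most $(m+1)\epsilon$ and latency $m\epsilon$. Hence V3 holds with $B=n\epsilon\bigl(1+m(m+1)\epsilon\bigr)+4m(2m+1)\epsilon$. As $n\to\infty$,
\[
\frac AB\ \to\ \Bigl(\frac1{m+1}+\frac m\kappa\Bigr)^{-1}>\frac{\sqrt\kappa}2,
\]
because $m<\sqrt\kappa\le m+1$. Lemma~\ref{lem:veto} gives the first claim.

In Variant 2, rungs cost nothing. The latency of a central link drops to its floor $\epsilon/L$, because
\[
3\epsilon-\frac{1-3\epsilon}{1+3k\epsilon}\cdot2k\epsilon\le0 .
\]
Indeed, this inequality is equivalent to $3+15k\epsilon\le2k$, which holds for $k\ge2$ and $\epsilon\le1/30$. The central links thus cost at most $(1+\gamma)\epsilon$ together. Each of the other eight main links costs at most $5(1+\gamma)\epsilon$. Hence V3 holds with $B=41(1+\gamma)\epsilon$, and
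\[
\frac AB\ge\frac{3L}{41(1+k/10)}\ \to\ \infty .
\]
Lemma~\ref{lem:veto} and a rescaling of the demands give the second claim.
\end{IEEEproof}

\section{Coping with the Veto}\label{sec:cope}

\subsection{Choosing the Bargaining Powers}
Even when an optimal agreement exists, the NBS can miss it~\cite{BO}. We show that a simple choice of bargaining powers comes close to the best agreement in every instance.

\begin{definition}
Let $I$ be the set of users $i$ with $g^i<\hJ^i$ in some agreement. The \emph{cost-weighted Nash scheme} selects the agreement that maximizes
\[
\sum_{i\in I}\hJ^i\ln(\hJ^i-g^i).
\]
\end{definition}

By convexity, some agreement is strictly better than the NEP for all users in $I$ at once. So the maximizer exists, and it is unique and efficient. Like the social cost, and unlike the NBS, this scheme treats the costs of different users as comparable.

\begin{theorem}\label{thm:weighted}
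In every instance, the cost-weighted Nash scheme has $PoS\le2\,PoC$. In particular, its PoS on a chain is at most $2$, for any number of users.
\end{theorem}
\begin{IEEEproof}
Let $x$ be the selected agreement, and let $y$ be any agreement. The derivative of the objective at $x$ in the direction $y-x$ is nonpositive:
\[
\sum_{i\in I}\frac{\hJ^i(x^i-y^i)}{\hJ^i-x^i}\le0 .
\]
For real numbers $0\le a<c$ and $0\le b\le c$,
\[
\frac{c(a-b)}{c-a}=a-2b+\frac{(a-b)^2+b(c-b)}{c-a}\ge a-2b .
\]
Hence $\sum_{i\in I}x^i\le2\sum_{i\in I}y^i$. For $i\notin I$ we have $x^i=y^i$. The claim on chains follows from Theorem~\ref{thm:chain}.
\end{IEEEproof}

\subsection{Polynomial Latencies}
For polynomial latencies, a user can veto the proportional division of the optimum only if the equilibrium is already fairly good.

\begin{theorem}\label{thm:poly}
For any number of users and any demands, the cost-weighted Nash scheme satisfies:
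\begin{enumerate}
\item $PoS\le d+1$ on every network, if the latencies are polynomials of degree at most $d$ with nonnegative coefficients;
\item $PoS\le2$ on every series-parallel network, if $T_l(x)=a_l+b_lx^d$ with $a_l\ge0$, $b_l>0$ and a common exponent $d\ge1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $R=1$. Let $j$ be a user whose average latency $\ip{\hT}{p^j}$ is least, and denote this value by $\bar T$. If $\bar T\ge\Jopt$, the profile $f^i=r^if^*$ yields an agreement. Then $PoC=1$, and $PoS\le2$ by Theorem~\ref{thm:weighted}. So assume $\bar T<\Jopt$. It now suffices to bound the PoA.

\emph{Claim 1.} Here $\hT\le\mu^i\le(d+1)\hT$. By (\ref{eq:vi}), every user $i$ has
\[
\ip{\hT}{p^i}\le\ip{\mu^i}{p^i}\le\ip{\mu^i}{p^j}\le(d+1)\bar T .
\]
Hence $\Jne\le(d+1)\Jopt$.

\emph{Claim 2.} Put $V_l=b_l(\hf_l)^d$, so that $\hf\,\hT'=dV$. Sum (\ref{eq:vi}) over all users, with $p=p^j$. The terms $\ip{\hT}{p^j-p^i}$ are nonpositive, and $\sum_ir^i(p^i_l)^2\ge(\hf_l)^2$ by Jensen's inequality. So $\ip{\hf\,\hT'}{\hf}\le\ip{\hf\,\hT'}{p^j}$, and therefore
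\begin{equation}\label{eq:var}
\ip{V}{\hf}\le\ip{V}{p^j}\le\bar T<\Jopt .
\end{equation}

Let user $1$ have the largest demand. We recall why $\hf^1_l\ge\hf^i_l$ for all $i$ and $l$~\cite{BFHH}. Suppose that $\hf^i_l>\hf^1_l$. In the series-parallel decomposition, take the smallest component containing $l$ through which user $1$ sends at least as much as user $i$. It is a parallel composition, in which $i$ sends more than $1$ through one part and less through the other. By Lemma~\ref{lem:spflow}, its ends are joined by a path $P$ with $\hf^i>\hf^1$ on every link, and by a path $Q$ with $\hf^1>\hf^i$ on every link. By (\ref{eq:pot}), their marginal costs satisfy
\[
\mu^i(P)\le\mu^i(Q)<\mu^1(Q)\le\mu^1(P)<\mu^i(P),
\]
a contradiction.

User $1$ thus uses every link with $\hf_l>0$, and (\ref{eq:pot}) gives $\ip{\mu^1}{f^*-\hf}\ge0$. That is,
\[
\Jne\le\sum_l\bigl[f^*_l\hT_l+\hf^1_l\hT'_l(f^*_l-\hf_l)\bigr].
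\]
If $f^*_l\ge\hf_l$, the term of link $l$ is at most $f^*_lT^*_l$, by convexity. Otherwise it is at most $f^*_l(a_l+V_l)\le f^*_lT^*_l+\hf_lV_l$. By (\ref{eq:var}), $\Jne\le2\Jopt$.
\end{IEEEproof}

The first bound has the right order, and the second does not extend to all networks.

\begin{theorem}\label{thm:polylower}
For every integer $d\ge7$, there is an instance with six links, $d+1$ users and latencies $a_l+x^d$ in which $PoC\ge d/128$.
\end{theorem}
\begin{IEEEproof}
The nodes are $s,u,v,t$. Let $a_l=0$ on the links $su$, $uv$ and $vt$. Let $a_l=4$ on $sv$ and $ut$, and let $a_l=5+d/2$ on $st$. User $1$ sends $1/2$ on each of the paths $sut$, $svt$ and $st$. Each of $d$ small users sends $1/(2d)$ on $suvt$. Thus $R=2$.

For user $1$, the three paths it uses have marginal cost $5+d/2+(d+1)2^{-d}$, while $suvt$ costs more than $2+d$. For a small user, $suvt$ has marginal cost $3+2^{1-d}$, and the other paths cost more than $4$. As $d\ge7$, this is an NEP. The small users together pay $1+2^{-d-1}\le5/4$.

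Every path other than $suvt$ has latency at least $4$. In an agreement, the small users therefore send at most $5/16$ on such paths in expectation. So the expected value of $f_{uv}$ is at least $3/16$. Every profile satisfies $f_{su}+f_{vt}+f_{st}=2+f_{uv}$. Since $x^{d+1}\ge\frac d2(x-1)$ for $x\ge0$,
\[
J_{sys}\ge\tfrac d2\bigl[(f_{su}-1)+(f_{vt}-1)+f_{st}\bigr]=\tfrac d2f_{uv}.
\]
Hence every agreement costs at least $3d/32$. Sending one unit on each of $sut$ and $svt$ costs $12$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
For users with common terminals and general convex latencies, the topology decides what bargaining without payments can guarantee. On chains of parallel paths, the users can always agree on the optimum. On every other network, one user with very short routes can block all agreements that are appreciably cheaper than $N-1$ times the optimum. Over general networks, the loss is not bounded by any function of the number of users.

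These results suggest three design guidelines. If users are expected to coordinate without payments, the shared resources should be arranged in successive stages of parallel alternatives. Bargaining power should follow equilibrium cost, which loses at most a factor $2$ against the best agreement. When the topology cannot be chosen, it pays to limit how abruptly latencies rise, since polynomial latencies give guarantees that do not depend on the number of users.

We have not determined the worst-case PoC of each individual network that is not series-parallel, or the best constants in Theorem~\ref{thm:poly}. We also do not know the worst case for $M/M/1$ latencies on general networks, or whether the second part of Theorem~\ref{thm:ladder} holds for acyclic networks.

\end{document}
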